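# Drift of the Trust-Region Center in Synchronous and Asynchronous Bundle Methods for Dual Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the centers of a bundle-trust-region method can move away from an optimal multiplier, and how many serious steps this costs. Our bounds are worst-case over all dimensions, for a given initial distance and for radii in a fixed positive interval. Let $\xi\in(0,1/2)$ be the acceptance parameter and $\epsilon$ the required relative gap. The synchronous method takes $O(\log^2(1/\epsilon))$ serious steps with a Euclidean trust region. With any other $\ell_p$ norm, and an initial distance that is a large enough multiple of the radius, it takes $\Theta(\epsilon^{-\sigma_p^2/\xi})$ serious steps, where $2\sigma_p$ is the skewness of $\ell_p$. For the asynchronous method of Kim, Petra, and Zavala with a Euclidean trust region of constant radius, the count is polylogarithmic if all cuts are kept. If cuts may be deleted at serious steps, its worst-case exponent is exactly $(1-\xi)/(2\xi)$. One additional acceptance test restores the synchronous bound. All lower bounds use two-scenario stochastic mixed-integer programs whose size grows with $1/\epsilon$.

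**Key words.** dual decomposition, bundle methods, trust region, asynchronous computing, worst-case complexity

**AMS subject classifications.** 49M27, 65K05, 90C15, 90C25, 90C60

## 1. Introduction.

Relaxing the nonanticipativity constraints $\sum_j H_jx_j=0$ of a two-stage stochastic mixed-integer program (SMIP) gives the dual problem [2]

$$z_{LD}=\max_{\lambda\in\mathbb R^n}D(\lambda),\qquad D=\sum_{j=1}^N D_j,\qquad D_j(\lambda)=\min_{(x,y)\in G_j}\{q_j(x,y)+\lambda^TH_jx\}. \tag{1}$$

Here $G_j$ is the bounded mixed-integer feasible set of scenario $j$, and $q_j$ is its probability-weighted linear cost. We fix an optimal multiplier $\lambda^*$.

Kim, Petra, and Zavala [9] solve (1) by a bundle-trust-region (BTR) method. It maximizes a cutting-plane model over a ball around a center $\lambda^k$. The center moves, in a *serious step*, when a trial point achieves a fraction $\xi$ of the predicted increase. Their convergence results allow any norm, any deletion of cuts at serious steps, and asynchronous evaluation of the scenarios.

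The key estimate in [9] shows that a serious step closes a fraction $\xi\min\{1,\Delta/\|\lambda^k-\lambda^*\|\}$ of the gap, where $\Delta$ is the radius. This is a linear rate as long as the centers stay near $\lambda^*$. We ask whether they do, and whether the norm, the bundle management, and the asynchrony affect the answer.

Trust-region cutting-plane methods go back to the boxstep method [12], and a general convergence theory is given in [5]. Linderoth and Wright [11] analyze synchronous and asynchronous $\ell_\infty$ versions. They control the distance through the sharp-minimum constant of a polyhedral function, which depends on the instance and can be arbitrarily small. Dimension-free bounds are known for proximal bundle methods [10, 3], and in them the acceptance parameter affects only the constant factor.

The closest work concerns exact minimization over successive balls. Euclidean steps of this kind never increase the distance to a solution [6, 14]. For other norms, Gruntkowska and Richtárik [7] prove a contraction factor that involves the current distance, and they show that a step can increase this distance. A related gradient method in general norms is analyzed in [15], and the failure of contraction for gradient flows in normed spaces is studied in [13]. We know of no earlier bound on the accumulated drift of bundle centers with a matching example.

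Table 1 summarizes our results. It uses the constants

$$\sigma_p=\max_{t>0}\frac{|t-t^{p-1}|}{1+t^p}\quad(1<p<\infty),\qquad \sigma_1=\sigma_\infty=1. \tag{2}$$

*Table 1: Infimum of the exponents $\gamma$ for which $O(\epsilon^{-\gamma})$ serious steps reduce the gap by the factor $\epsilon$ in every dimension. The trust region is an $\ell_p$ ball of constant radius. The initial distance is at most a fixed, sufficiently large multiple of the radius.*

| Method | $p=2$ | $1<p<\infty,\ p\ne2$ | $p=1,\infty$ |
|---|---|---|---|
| Synchronous, or asynchronous with test (7) | $0$ | $\sigma_p^2/\xi$ | $1/\xi$ |
| Asynchronous, cuts kept | $0$ | in $[\sigma_p^2/\xi,\ 2\sigma_p^2/\xi]$ | $1/\xi$ |
| Asynchronous, deletion allowed | $(1-\xi)/(2\xi)$ | in $[\sigma_p^2/\xi,\ 1/\xi]$ | $1/\xi$ |

The acceptance parameter thus enters the exponent. For the value $\xi=10^{-4}$ used in [9, 11], the synchronous exponent is $10{,}000$ for a box and $1{,}250$ for an $\ell_4$ ball. For a Euclidean ball, asynchrony and cut deletion each leave the exponent at zero, but together they raise it to $4{,}999.5$.

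Section 2 gives upper bounds for the synchronous method, and Section 3 treats the asynchronous variant. Section 4 constructs the worst-case instances. Section 5 lists what remains open.

## 2. The Synchronous Algorithm.

We translate $\lambda^*$ to the origin and minimize the convex function $f=z_{LD}-D$, so that $f\ge0=f(0)$. A *model* is a finite convex function $m\le f$. The sum of the scenario cutting-plane models is one. We write

$$f_k=f(\lambda^k),\qquad r_k=\|\lambda^k\|,\qquad R=r_0,$$

and assume $f_0>0$. For $0<\epsilon<1$, we define

$$K(\epsilon)=\sup\{k:f_k>\epsilon f_0\},\qquad M=\xi^{-1}\ln(1/\epsilon).$$

The function $f$ and its cutting-plane models have Lipschitz constant $L=\sum_j\max_{G_j}\|H_jx\|_*$.

### 2.1. Algorithmic Steps.

Algorithm 1 of [9] minimizes the model over a ball around $\lambda^k$, with radius in $[\underline\Delta,\bar\Delta]$, and evaluates every scenario at the minimizer. The *predicted decrease* $v$ is $f_k$ minus the minimum model value. If $f$ falls by at least $\xi v$, the trial point becomes $\lambda^{k+1}$. Otherwise its cuts are added in a *null step*.

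We let $m_k,\Delta_k,v_k$ be the model, radius, and predicted decrease at the successful test. Thus

$$f_{k+1}\le f_k-\xi v_k. \tag{3}$$

As in the analyses of [9, 11], the stopping tolerance is zero and the model contains the cuts generated at the current center. Other cuts may be deleted at serious steps.

### 2.2. Complexity Analysis.

We first convert a bound on the drift into a bound on the number of serious steps.

**LEMMA 2.1.** *Let $\gamma>0$ and $A\ge\underline\Delta$. If (3) holds and $r_k\le A(f_0/f_k)^\gamma$ whenever $f_k>0$, then $K(\epsilon)\le A\epsilon^{-\gamma}/(\gamma\xi\underline\Delta)$.*

*Proof.* Convexity along the segment from $\lambda^k$ to $0$ gives the estimate used in [9, 11],

$$v_k\ge f_k\min\{1,\Delta_k/r_k\}. \tag{4}$$

Put $y_k=(f_0/f_k)^\gamma\ge1$. Then $f_{k+1}\le f_k(1-\xi\underline\Delta/(Ay_k))$. Since $(1-t)^{-\gamma}\ge1+\gamma t$, we have $y_{k+1}\ge y_k+\gamma\xi\underline\Delta/A$ while $f_{k+1}>0$. Finally, $f_k>\epsilon f_0$ means $y_k<\epsilon^{-\gamma}$. ∎

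A *norming functional* of a unit vector $u$ is a vector $u^*$ with $\|u^*\|_*=\langle u^*,u\rangle=1$. We define

$$\sigma=\tfrac12\sup\{\langle u^*,w\rangle-\langle w^*,u\rangle\}\in[0,1],$$

where the supremum is over unit vectors $u,w$ and their norming functionals. The number $2\sigma$ is the *skewness* of Fitzpatrick and Reznick [4], who computed it for $L_p$.

Clearly $\sigma=0$ for a Euclidean norm. For $\ell_p$ we have $\sigma\le\sigma_p$. To see this when $1<p<\infty$, write $t^{\langle p-1\rangle}=\operatorname{sign}(t)|t|^{p-1}$ and sum over the coordinates the inequality

$$u_i^{\langle p-1\rangle}w_i-w_i^{\langle p-1\rangle}u_i\le\sigma_p(|u_i|^p+|w_i|^p).$$

We next bound the outward movement of a trial point by its predicted decrease.

**LEMMA 2.2.** *Let $\kappa>0$ satisfy $\kappa\ge\sigma^2$, and put $\omega=(1+1/\kappa)\bar\Delta$. Suppose that $f(\lambda)>0$ and that $\lambda'$ minimizes a model $m$ over a ball of radius $\Delta\le\bar\Delta$ around $\lambda$. Then*

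$$\ln\frac{\|\lambda'\|+\omega}{\|\lambda\|+\omega}\le\kappa\theta,\qquad\text{where }\ \theta=\min\Big\{1,\frac{f(\lambda)-m(\lambda')}{f(\lambda)}\Big\}.$$

*Proof.* Put $r=\|\lambda\|$, $r'=\|\lambda'\|$, and $d=r'-r$. Since $\theta\ge0$, we may assume $d>0$. It suffices to prove $d\le\kappa\theta(r+\omega)$. This holds when $\theta=1$, because $d\le\bar\Delta\le\kappa\omega$.

Suppose $\theta<1$, so that $m(\lambda')=(1-\theta)f(\lambda)>0\ge m(0)$. By optimality, there is $g\in\partial m(\lambda')$ such that $\lambda'$ minimizes $\langle g,\cdot\rangle$ over the ball. Since $\lambda'$ is not a global minimizer of $m$, we have $\mu:=\|g\|_*>0$. Hence $w=(\lambda'-\lambda)/\Delta$ is a unit vector with norming functional $w^*=-g/\mu$.

Let $u^*$ be a norming functional of $u=\lambda'/r'$. The subgradient inequalities at $\lambda$ and $0$, and the bound $\langle u^*,\lambda\rangle\le r$, give

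$$\mu\Delta\le\theta f(\lambda),\qquad (1-\theta)f(\lambda)\le-\mu r'\langle w^*,u\rangle,\qquad d\le\Delta\langle u^*,w\rangle .$$

The positive numbers $-\langle w^*,u\rangle$ and $\langle u^*,w\rangle$ have sum at most $2\sigma$, so their product is at most $\kappa$. Multiplying the last two inequalities and using the first gives $(1-\theta)d\le\kappa\theta r'$. Therefore

$$d\le\theta\big(\kappa r+(1+\kappa)d\big)\le\kappa\theta(r+\omega).\qquad∎$$

**THEOREM 2.3.** *For every norm and all $\kappa,\omega$ as in Lemma 2.2, the synchronous method satisfies*

$$K(\epsilon)\le\frac{R+\omega}{\kappa\underline\Delta}\,\epsilon^{-\kappa/\xi}.$$

*For a Euclidean norm, $K(\epsilon)\le eM\big(R+(1+M)\bar\Delta\big)/\underline\Delta$.*

*Proof.* At a serious step with $f_{k+1}>0$, inequality (3) gives $\xi\theta\le\ln(f_k/f_{k+1})$. Summing Lemma 2.2 over the steps yields

$$r_k+\omega\le(R+\omega)(f_0/f_k)^{\kappa/\xi}.$$

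Now apply Lemma 2.1. When $\sigma=0$, take $\kappa=1/M$. ∎

With a small Euclidean radius we can also count the null steps. The argument follows the one for proximal bundle methods [10].

**PROPOSITION 2.4.** *With a Euclidean norm and the constant radius $\Delta=\epsilon f_0/(2L)$, the synchronous method reaches gap $\epsilon f_0$ within $O\big(M(LR/(\epsilon f_0))^3\big)$ iterations, including null steps.*

*Proof.* Let $f_k>\epsilon f_0$, and let $y$ be a trial point. The model is exact at the center, so $m(y)\ge f_k-L\Delta>L\Delta$. As in Lemma 2.2, $y$ lies on the boundary of the ball, and $g=\mu(\lambda^k-y)/\Delta\in\partial m(y)$ for some $\mu>0$. Moreover, $\langle g,y\rangle\ge m(y)-m(0)>L\Delta$.

It follows that $\|y\|<r_k$, and so $r_k\le R$ by induction. Hence $\mu\ge L\Delta/R$ and $v\ge\mu\Delta\ge L\Delta^2/R$.

After a null step, the new model $m'\ge m$ satisfies $m'(y)\ge m(y)+v/2$. Let $y'$ be the next trial point, $v'$ its predicted decrease, and $t=\|y'-y\|$. Since $y'$ lies in the ball, $\langle g,y'-y\rangle\ge\mu t^2/(2\Delta)$. Therefore

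$$v-v'=m'(y')-m(y)\ge\max\Big\{\frac{Lt^2}{2R},\ \frac v2-Lt\Big\}\ge\frac{v^2}{32LR}.$$

For the last inequality, compare $t$ with $v/(4L)$ and use $v\le f_0\le LR$.

Each null step thus raises $1/v$ by at least $1/(32LR)$, so at most $32(R/\Delta)^2$ null steps occur at one center. Also, (3), (4), and $r_k\le R$ give $K(\epsilon)\le MR/\Delta$. ∎

## 3. The Asynchronous Variant.

Throughout this section the radius is a constant $\Delta=\underline\Delta=\bar\Delta$.

### 3.1. Algorithmic Steps.

Algorithm 2 of [9] solves the master problem again whenever $\underline\Pi$ workers have reported. The solution enters a queue if the queue holds fewer than $\bar\Lambda$ points. An idle worker receives a queued point that it has not evaluated. If there is none, it receives the latest master solution.

A queued point is removed and tested once all scenarios have been evaluated there. The test uses the predicted decrease of the *latest* master problem. Hence (3) and (4) remain valid, but the accepted point need not minimize the model used in its test.

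For $k\ge1$, the point $\lambda^k$ was proposed by minimizing some model $\hat m_k$ around an earlier center $\lambda^i$. We call $\lambda^i$ its *parent* and put

$$\hat v_k=f_i-\hat m_k(\lambda^k). \tag{5}$$

Since the center values decrease, a child and its parent satisfy

$$\|\lambda^k-\lambda^i\|\le\Delta,\qquad f_k\le f_{i+1}\le f_i-\xi v_i. \tag{6}$$

We also consider adding the acceptance condition

$$f_k\le f_i-\xi\hat v_k. \tag{7}$$

This comparison of a trial point with its own prediction is due to Linderoth and Wright [11]. It requires one stored threshold per queued point.

Condition (7) cannot cause an endless sequence of null steps. There are finitely many cuts [9, Lemma 2.1], so the model at a fixed center would eventually stop changing. It would then be exact at every point subsequently proposed and fully evaluated, and such a point passes both tests.

### 3.2. Complexity Analysis.

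We first determine what (6) alone implies in a Euclidean space.

**LEMMA 3.1.** *Let the norm be Euclidean and let $\gamma=(1-\xi)/(2\xi)$. If $\lambda^i$ is the parent of $\lambda^k$ and $f_k>0$, then*

$$\ln\frac{r_k+4\Delta}{r_i+4\Delta}\le\gamma\ln\frac{f_i}{f_k}.$$

*Proof.* We may assume $d=r_k-r_i>0$. The left side is at most $d/(r_i+4\Delta)\le1/4$. Let $z$ minimize $f$ over the ball around $\lambda^i$. By (6),

$$f_i-f_k\ge\xi\,(f_i-f(z)). \tag{8}$$

If $f(z)=0$, the right side of the claim is at least $\gamma\xi>1/4$.

Otherwise $z=\lambda^i-\Delta w$ for a unit vector $w$, and $\mu w\in\partial f(z)$ for some $\mu>0$. Put $s=\lambda^k-\lambda^i$, $u=\lambda^k/r_k$, and

$$b=\mu\langle w,\lambda^k-z\rangle=\mu(\Delta+\langle w,s\rangle)\ge0.$$

The subgradient inequalities at $\lambda^k$ and $0$ give $b\le f_k-f(z)$ and $\mu r_k\langle w,u\rangle\ge f(z)+b$. We also have $\langle u,s\rangle\ge d$.

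The vector $2\langle w,u\rangle u-w$ has unit length, so $2\langle w,u\rangle\langle u,s\rangle\le\Delta+\langle w,s\rangle$. This is a form of Buzano's inequality [1]. Multiplying it by $\mu$, we obtain

$$\frac d{r_k}\le\frac b{2(f(z)+b)}\le\frac{f_k-f(z)}{2f_k}\le\gamma\,\frac{f_i-f_k}{f_k},$$

where the last step is (8). Since $\ln(1+t)\ge t/(1+t)$ and $\gamma>1/2$,

$$\gamma\ln\frac{f_i}{f_k}\ge\frac d{r_k+d/\gamma}\ge\frac d{r_i+3\Delta}.\qquad∎$$

**THEOREM 3.2.** *With constant radius, the following hold for every queue capacity, selection policy, work allocation, and order of arrival. Here $\kappa$ and $\omega$ are as in Lemma 2.2.*

*(i) For every norm, $K(\epsilon)\le(R/\Delta+1)\epsilon^{-1/\xi}$.*

*(ii) For a Euclidean norm, $K(\epsilon)\le4(R/\Delta+4)\epsilon^{-(1-\xi)/(2\xi)}$.*

*(iii) If no cut is deleted, then $K(\epsilon)\le\frac{R+\Delta+\omega}{2\kappa\Delta}\,\epsilon^{-2\kappa/\xi}$. If the norm is also Euclidean, then $K(\epsilon)\le eM(R/\Delta+2+2M)$.*

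*(iv) If (7) is imposed, then the bounds of Theorem 2.3 hold, with or without cut deletion.*

*Proof.* In each case we sum a parent–child inequality along the ancestors of a center and apply Lemma 2.1.

For (i), inequalities (4) and (6) give

$$\ln\frac{r_k+\Delta}{r_i+\Delta}\le\min\{1,\Delta/r_i\}\le\xi^{-1}\ln\frac{f_i}{f_k}.$$

For (ii), use Lemma 3.1 and $\gamma\xi>1/4$. For (iv), apply Lemma 2.2 to $\hat m_k$ and use (7).

For (iii), let $\lambda^l$ be the parent of $\lambda^i$, and let $\lambda^i$ be the parent of $\lambda^k$. Put $\theta=\min\{1,\hat v_k/f_i\}$. The point $\lambda^k$ was proposed after the test that used $m_l$, so $m_l\le\hat m_k$. By (5),

$$m_l(\lambda^k)\le(1-\theta)f_i\le(1-\theta)f_l.$$

The midpoint of $\lambda^l$ and $\lambda^k$ lies in the ball around $\lambda^l$. Convexity of $m_l$ therefore gives $v_l\ge\theta f_l/2$. By Lemma 2.2 and (6),

$$\ln\frac{r_k+\omega}{r_i+\omega}\le\kappa\theta\le\frac{2\kappa}\xi\ln\frac{f_l}{f_i}.$$

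A child of $\lambda^0$ has norm at most $R+\Delta$. Summing gives $r_k\le(R+\Delta+\omega)(f_0/f_k)^{2\kappa/\xi}$. In the Euclidean case, take $\kappa=1/(2M)$. ∎

## 4. Worst-Case Instances.

We now construct runs that attain the exponents in Theorems 2.3 and 3.2(ii).

### 4.1. Problem Instances.

Let $f^{(1)}$ and $f^{(2)}$ be maxima of finitely many affine pieces $\langle a_{ji},\lambda\rangle+\beta_{ji}$, each including the zero function. Take $N=2$ and $H_1=-H_2=I$. Give scenario $j$ binary recourse variables $y_i$, with

$$\sum_iy_i=1,\qquad H_jx=-\sum_iy_ia_{ji},\qquad q_j(x,y)=-\sum_i\beta_{ji}y_i.$$

This SMIP is feasible at $x=0$. It has $D_j=-f^{(j)}$, and a subproblem solution returns an active piece. It therefore suffices to specify the two functions.

The main constructions use one path that leaves the origin while the objective decreases. Its coordinates are the outcomes of a random experiment. Each coordinate grows until a switching time and does not grow afterwards.

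Fix $1<p<\infty$ and $a,\zeta>0$. Put $\alpha=\zeta/a$ and $h(t)=pa-(p-1)t$. Suppose that two numbers $d_\pm$ satisfy

$$d_-\le0,\qquad h(d_+)\le0,\qquad (p-1)(d_+-a)(a-d_-)=a^2+\zeta. \tag{9}$$

The equation reads $(a-h(d_+))(a-d_-)=a(a+\alpha)$, and both factors on the left are at least $a$. Hence $d_-\ge-\alpha$ and $h(d_+)\ge-\alpha$.

Let $\delta$ take the values $d_\pm$ with probabilities $\pi_\pm$, chosen so that its mean is $a$. Its variance is $(d_+-a)(a-d_-)$, and so

$$\mathbb E\,h(\delta)=a,\qquad \mathbb E\,\delta h(\delta)=-\zeta. \tag{10}$$

Starting from $R_0\ge2(a+\alpha)$ and $F_0=1$, define

$$P_k=1+\frac{d_+}{R_k},\quad Q_k=1+\frac{d_-}{R_k},\quad \rho_k=(\pi_+P_k^p+\pi_-Q_k^p)^{1/p},\quad R_{k+1}=\rho_kR_k,$$

$$\mu_k=\frac{F_k}{aR_k},\qquad F_{k+1}=F_k-\zeta\mu_k=F_k\Big(1-\frac\alpha{R_k}\Big).$$

Inductively, $0<Q_k\le1$ and $1+a/R_k\le\rho_k<P_k$, where we use Jensen's inequality. Thus $R_k\ge R_0+ak$, and $\mu_k$ is positive and decreasing. Moreover,

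$$-\ln\Big(1-\frac\alpha{R_k}\Big)\le\frac\alpha{R_k-\alpha}\le\int_k^{k+1}\frac{\alpha\,dt}{R_0/2+at},$$

which gives

$$F_K\ge(1+2aK/R_0)^{-\zeta/a^2}. \tag{11}$$

Let the switching time $Z\in\{0,1,\dots,\infty\}$ satisfy $\Pr(Z>k)=\pi_+\prod_{i<k}(\rho_i/P_i)^p$. Put $\delta_k=d_+$ if $Z>k$, and $\delta_k=d_-$ otherwise. The path and its cut vectors are

$$X_0=R_0,\qquad X_{k+1}=X_k\Big(1+\frac{\delta_k}{R_k}\Big),\qquad \Gamma_k=\mu_k\Big(\frac{X_k}{R_k}\Big)^{p-1}h(\delta_k).$$

We write $\mathbb E_kY=\mathbb E[(X_k/R_k)^pY]$. The next lemma shows that every cut is valid along the whole path.

**LEMMA 4.1.** *The functional $\mathbb E_k$ is an expectation under which $\delta_k$ has the law of $\delta$. For all $i,k\ge0$,*

$$\mathbb E\,\Gamma_kX_i\le F_i,$$

*with equality for $i\in\{k,k+1\}$ and strict inequality for $i<k$.*

*Proof.* On $\{Z>k\}$ we have $X_k=R_0\prod_{i<k}P_i$, so $\mathbb E[X_k^p;Z>k]=\pi_+R_k^p$. If $\mathbb EX_k^p=R_k^p$, then $\mathbb E[X_k^p;Z\le k]=\pi_-R_k^p$, and hence $\mathbb EX_{k+1}^p=R_{k+1}^p$. The first assertion follows by induction. The two equalities then follow from (10).

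Fix $k$ and define

$$U_i=\mathbb E\,\Gamma_kX_i-F_i,\qquad W_i^+=\frac{\mathbb E[\Gamma_kX_i;Z>i]}{F_i},\qquad W_i^-=\frac{\mathbb E[\Gamma_kX_i;Z\le i]}{F_i}.$$

The recursions for $X_i$ and $F_i$ give

$$U_{i+1}-Q_iU_i=\frac{F_i}{R_i}\big[d_-+\alpha+(d_+-d_-)W_i^+\big], \tag{12}$$

$$U_{i+1}-P_iU_i=\frac{F_i}{R_i}\big[d_++\alpha-(d_+-d_-)W_i^-\big]. \tag{13}$$

Both brackets vanish at $i=k$, because $U_k=U_{k+1}=0$.

Let $i\ge k$. On $\{Z>k\}$ the variable $\Gamma_k$ is a nonpositive constant. Therefore $W_i^+\le0$ and

$$W_{i+1}^+=W_i^+\,\frac{\rho_i^pP_i^{1-p}}{1-\alpha/R_i}.$$

The fraction is at least one, because convexity of $t^p$ gives

$$\rho_i^pP_i^{1-p}\ge p\rho_i-(p-1)P_i\ge1+\frac{h(d_+)}{R_i}\ge1-\frac\alpha{R_i}.$$

So $W_i^+\le W_k^+$, and (12) gives $U_{i+1}\le Q_iU_i$. Hence $U_i\le0$ for all $i\ge k$.

Now let $i\le k$. On $\{Z\le i\}$ we have $X_k=X_i\prod_{l=i}^{k-1}Q_l$, so

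$$W_i^-=\mu_kR_k^{1-p}h(d_-)\,\pi_-\,\frac{R_i^p}{F_i}\prod_{l=i}^{k-1}Q_l^{p-1}.$$

This is strictly increasing in $i$. For $i<k$, identity (13) therefore gives $P_iU_i<U_{i+1}$, and backward induction gives $U_i<0$. ∎

Below we use only $\delta_0,\dots,\delta_K$, so we may replace $Z$ by $\min\{Z,K+1\}$. The probability space is then finite. Its $L_p$ space is isometric to some $\ell_p^n$, by rescaling the atoms of positive probability. We use the pairing $\langle g,\lambda\rangle=\mathbb E\,g\lambda$ on this space.

### 4.2. Synchronous Computing.

We first give conditions that force the algorithm to follow a prescribed path.

**LEMMA 4.2.** *For $0\le k\le K$, let $\lambda^{k+1}=\lambda^k+s_k$ and $F_{k+1}=F_k-\xi\mu_k>0$, where $\mu_k$ is positive and nonincreasing. Suppose that the functions $\ell_k(\lambda)=F_k+\langle g_k,\lambda-\lambda^k\rangle$ satisfy the following.*

*(a) The vector $s_k$ is the unique minimizer of $\langle g_k,\cdot\rangle$ over the unit ball, with value $-\mu_k$.*

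*(b) $\ell_k(0)\le0$.*

*(c) $\ell_k(\lambda^i)<F_i$ for $i<k$, and $\ell_k(\lambda^i)\le F_i-(1-\xi)\mu_k$ for $i>k$.*

*Let $f^{(1)}=\max\{0,\ell_0,\dots,\ell_K\}$ and $f^{(2)}=0$. Then the synchronous method with radius one, started at $\lambda^0$, visits $\lambda^1,\dots,\lambda^K$ without a null step, and $f_k=F_k$.*

*Proof.* By (b), the origin is optimal with value zero. By (c), $\ell_k$ is the only active piece at $\lambda^k$. Inductively, the model at center $\lambda^k$ is the maximum of $\ell_k$ and some earlier pieces. For $i<k$,

$$\ell_i(\lambda^{k+1})\le F_{k+1}-(1-\xi)\mu_i\le F_{k+1}-(1-\xi)\mu_k=\ell_k(\lambda^{k+1}).$$

By (a), $\lambda^{k+1}$ is therefore the unique master solution, with predicted decrease $\mu_k$. For $k<K$ the actual decrease is $\xi\mu_k$, so the step is serious. ∎

The radius rules in [9, Section 2] shrink the radius only at null steps. They enlarge it only when half of the prediction is achieved. They therefore leave it unchanged in this run.

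**THEOREM 4.3.** *Let $p\in[1,\infty]\setminus\{2\}$ and $R/\Delta\ge5/\sigma_p$. For every $K$ there is a two-scenario SMIP with $\|\lambda^0-\lambda^*\|_p=R$ and $L\le2f_0/(\sigma_pR)$ on which the synchronous method with an $\ell_p$ trust region of radius $\Delta$ satisfies*

$$f_K\ge(1+2K\Delta/R)^{-\xi/\sigma_p^2}\,f_0.$$

*The first $K$ iterations are serious steps with unique master solutions, whether old cuts are kept or deleted.*

*Proof.* We rescale so that $\Delta=1$ and verify the hypotheses of Lemma 4.2.

*Case $1<p<\infty$.* Put $a=\sigma_p>0$ and $\zeta=\xi$. The function $\psi(t)=(t-t^{\langle p-1\rangle})/(1+|t|^p)$ has maximum $a$ on $\mathbb R$ and satisfies $\psi(-1/t)=\psi(t)$. It therefore has maximizers $t_-<0<t_+$. At each of them,

$$t-t^{\langle p-1\rangle}=a(1+|t|^p),\qquad t-(p-1)t^{\langle p-1\rangle}=ap|t|^p, \tag{14}$$

where the second equation is stationarity. Eliminating $|t|^p$ gives $h(t_\pm)=-t_\pm^{\langle p-1\rangle}$. In particular, $t_+>pa/(p-1)$.

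Let $T\in\{t_-,t_+\}$ have mean $a$. Then $\mathbb E\,T^{\langle p-1\rangle}=-a$, and the first equation of (14) gives $\mathbb E|T|^p=1$. Thus

$$-1=\mathbb E\,Th(T)=a^2-(p-1)(t_+-a)(a-t_-).$$

As $(d_-,d_+)$ moves along the segment from $(0,pa/(p-1))$ to $(t_-,t_+)$, the product in (9) moves from $a^2$ to $a^2+1$. Some point of the segment therefore satisfies (9). We use it with $R_0=R$, which is at least $2(a+\alpha)$.

Enlarge the probability space by variables $T_0,\dots,T_K\in\{t_-,t_+\}$ that are independent given $Z$ and satisfy $\mathbb E[T_k\mid Z]=\delta_k$. Define

$$\lambda^0=X_0,\qquad s_k=\frac{X_k}{R_k}T_k,\qquad g_k=-\mu_ks_k^{\langle p-1\rangle}=\mu_k\Big(\frac{X_k}{R_k}\Big)^{p-1}h(T_k).$$

Under $\mathbb E_k$, the variable $T_k$ has mean $a$. Hence $\|s_k\|_p^p=\mathbb E_k|T_k|^p=1$, and (a) follows from Hölder's inequality and its equality case.

We have $\mathbb E[g_k\mid Z]=\Gamma_k$ and $\mathbb E[s_i\mid Z]=X_{i+1}-X_i$. For $i\ne k$, conditional independence gives $\langle g_k,s_i\rangle=\mathbb E\,\Gamma_k(X_{i+1}-X_i)$. For $i=k$, the two sides are $-\mu_k$ and $-\xi\mu_k$. Summing, we obtain

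$$\langle g_k,\lambda^i\rangle=\mathbb E\,\Gamma_kX_i-(1-\xi)\mu_k\mathbf 1_{\{i>k\}}.$$

By Lemma 4.1, $\ell_k=\langle g_k,\cdot\rangle$, and (b) and (c) hold. The rate follows from (11), and $L=\mu_0=1/(\sigma_pR)$.

*Case $p\in\{1,\infty\}$.* We use a triangular sign pattern of the kind introduced by James [8]. Index $n=K+2$ coordinates by $-1,0,\dots,K$, and put $\eta=1/(R+K)$.

- For $p=1$, let $s_k=e_k$. Let $s_k^*$ have entries $-(1-\eta)$, $1$, and $1-\eta$ before, at, and after position $k$.
- For $p=\infty$, let $s_k$ have entries $1$ up to position $k$ and $-1$ after it. Let $s_k^*=(1-\eta/2)e_k+\eta s_k/(2n)$.

In both cases $s_k$ is the unique maximizer of $\langle s_k^*,\cdot\rangle$ over the unit ball, with value one. Also, $\langle s_k^*,s_i\rangle\ge1-\eta$ for $i>k$, and $\langle s_k^*,s_i\rangle\le-(1-\eta)$ for $i<k$.

Set $\lambda^0=Rs_{-1}$, $F_0=1$, $\mu_k=F_k/(R+k-1)$, and $g_k=-\mu_ks_k^*$. Then (a) holds. Condition (b) holds because $\ell_k(0)\le F_k-\mu_k(1-\eta)(R+k)\le0$.

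For $i<k$ we have $\ell_k(\lambda^i)<F_k<F_i$. For $i>k$, since $1-\eta\ge\xi$,

$$\ell_k(\lambda^i)\le F_k-\mu_k-\xi\mu_k(i-k-1)\le F_i-(1-\xi)\mu_k.$$

This proves (c). Finally, $L=\mu_0\le2/R$, and $R\ge5$ gives

$$\ln\frac{F_k}{F_{k+1}}\le\frac\xi{R+k-1-\xi}\le\int_k^{k+1}\frac{\xi\,dt}{R/2+t}.$$

Summing over $k<K$ proves the rate. ∎

Theorem 2.3 with $\kappa=\sigma_p^2$ and Theorem 4.3 give the worst-case order $\epsilon^{-\sigma_p^2/\xi}$. Synchronous runs are special asynchronous runs and satisfy (7), so the lower bound applies to every row of Table 1.

The lower bound holds for arbitrarily small radii, with $LR/f_0$ bounded. When $\xi<\sigma_p^2/3$, comparison with Proposition 2.4 therefore separates the $\ell_p$ and Euclidean methods in *total* iterations as well.

### 4.3. Asynchronous Computing.

We now combine asynchrony with a *bundle reset*. At each serious step, all cuts except those at the new center are deleted. Results that arrive later are added as usual.

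In the run below, an optimistic model proposes an outward step. While one worker evaluates that step, the other corrects the model. The step then passes the test against the corrected prediction.

**THEOREM 4.4.** *Let $0<\gamma<(1-\xi)/(2\xi)$. There are $\Delta\in[1,2]$ and $L_0$, depending only on $\xi$ and $\gamma$, with the following property. For every $K$ there is a two-scenario SMIP with $R\le5$, $f_0=1$, and $L\le L_0$, and an asynchronous run on it, such that*

$$f_K\ge(1+K)^{-1/\gamma}.$$

*The run uses a Euclidean trust region of constant radius $\Delta$, bundle resets, one worker per scenario, $\bar\Lambda=\underline\Pi=1$, and subproblem solution times in $\{1,2,3\}$.*

*Proof.* Choose $\eta\in(0,1/8]$ so small that $\Delta=\sqrt{1+2\eta^2}$ and $\zeta=\xi\Delta$ satisfy $(1-\zeta)/(2\zeta)\ge\gamma$. Use the path of Section 4.1 with

$$p=2,\qquad a=\sqrt{(1-\zeta)/2},\qquad d_+=2a,\qquad d_-=-\zeta/a,\qquad R_0=4.$$

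These values satisfy (9) and $R_0\ge2(a+\alpha)$. They also give $\mathbb E\,\delta^2=\mathbb E\,h(\delta)^2=1$. Hence

$$\|X_{k+1}-X_k\|=1,\qquad \|\Gamma_k\|=\mu_k\le1,\qquad \Gamma_k\ge0.$$

*The instance.* Write $\lambda=(u,w)$, where $u$ lies in the space of the path and $w\in\mathbb R^{K+1}$. The intended centers are $\lambda^k=(X_k,\eta e_k)$ for $0\le k\le K$. Consecutive centers are at distance $\Delta$.

Let $B_k$ be the trust region around $\lambda^k$, and put $\ell_k(u)=\langle\Gamma_k,u\rangle$. Since $0\le\ell_i(X_k)\le1$, every $\ell_i$ takes values in $[-2,3]$ on every $B_k$. For $k<K$, define

$$\phi_k(\lambda)=2\big(F_{k+1}-\ell_k(u)\big)-2\tau\langle\lambda^{k+1}-\lambda^k,\lambda-\lambda^{k+1}\rangle .$$

Here $\tau\in(0,1/4]$ is so small that $|\phi_k|\le7$ at the origin and on all the balls. With $C=25/\eta$, put

$$c_k=Cw_k-25\quad(k\le K),\qquad b_k=-Cw_k-25+\phi_k\quad(k<K),$$

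$$f^{(1)}=\max\{0,\ell_0,\dots,\ell_K\},\qquad f^{(2)}=\max\{0,b_0,\dots,b_{K-1},c_0,\dots,c_K\}.$$

Both functions vanish at the origin, and $L\le C+4$.

We fix two tie-breaking rules. A worker returns the last active piece in its list. The master returns the minimizer nearest to the center.

By Lemma 4.1, worker 1 returns $\ell_k$ at $\lambda^k$. At any point of $B_k$ with $w=\eta e_k$, we have $f^{(2)}=0$ and worker 2 returns $c_k$. In particular, $f(\lambda^k)=F_k$.

*The run.* We show inductively that the state after reaching $\lambda^k$ is as follows. The model is $\ell_k+c_k$, the queue is empty, and worker 1 is idle. Worker 2 is busy with an unqueued point at which it will return $c_{k-1}$. For $k=0$, worker 2 is idle instead and starts together with worker 1, and we omit $c_{-1}$ and the first event below.

The master queues the minimizer $y$ of $\ell_k+c_k$ over $B_k$ and sends it to worker 1. At $y$ we have $w_k\le\eta-1/2$, and the other coordinates of $w$ vanish. The results then arrive in the following order.

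1. Worker 2 returns $c_{k-1}$ and receives $y$.

2. Worker 1 returns its cut at $y$ and receives an unqueued point. This point has $w_{k+1}=0$, so it differs from $\lambda^{k+1}$.

3. Worker 2 returns $b_k$, because $b_k(y)\ge C/4-7>1$ and its other pieces are nonpositive at $y$. Thus $y$ gives a null step. The model now satisfies
$$m(\lambda)\ge\ell_k+\tfrac12(c_k+b_k)=F_{k+1}-25-\tau\langle\lambda^{k+1}-\lambda^k,\lambda-\lambda^{k+1}\rangle .$$
Equality holds at $\lambda^{k+1}$, where $\ell_k=f^{(1)}=F_{k+1}$ and $c_{k-1}=c_k=b_k=-25$. The right side has the unique minimizer $\lambda^{k+1}$ over $B_k$, and hence so does the model. This point is queued and sent to worker 2.

4. Worker 1 returns a cut and receives $\lambda^{k+1}$.

5. Worker 2 returns $c_{k+1}$ and receives the new master solution $z$.

6. Worker 2 returns the zero piece, as we verify below, and receives the new master solution $z'$. The model of $f^{(2)}$ is now nonnegative, and it vanishes at the points of $B_k$ with $w=\eta e_k$. By the nearest-point rule, $z'$ is such a point. Worker 2 will therefore return $c_k$.

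7. Worker 1 completes the evaluation of $\lambda^{k+1}$. The model used in the test is at least $\ell_k$, so the predicted decrease is at most $\mu_k\Delta$. The actual decrease is $\zeta\mu_k=\xi\mu_k\Delta$. The step is serious, and the reset produces the required state for $k+1$.

*Verification of event 6.* When $z$ is computed, the model of $f^{(2)}$ is $\max\{c_{k-1},c_k,c_{k+1},b_k\}$. The full model is at most $1-18=-17$ at the point $(X_k,0)\in B_k$. The model of $f^{(1)}$ is at least $-2$ on $B_k$. Hence each of these four pieces is at most $-15$ at $z$, which gives

$$Cw_i\le10\quad(i=k-1,k,k+1),\qquad Cw_k\ge-17.$$

On $B_k$ we also have $\max\{c_k,b_k\}\ge-25+\phi_k/2>-29$. If $Cw_{k\pm1}<-4$ at $z$, then $c_{k\pm1}$ is inactive in the model. Raising that coordinate slightly would not increase the model, since $\phi_k$ is nonincreasing in it. It would also bring $z$ closer to the center, contrary to the tie-breaking rule.

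The model does not depend on the remaining coordinates of $w$, so they vanish at $z$. Thus $|Cw_i|\le17$ for all $i$. Every $c_i$ and $b_i$ is then negative at $z$, and only the zero piece is active.

*Conclusion.* If consecutive events are one time unit apart, every subproblem solution takes one, two, or three units. Since $\zeta/a^2\le1/\gamma$, inequality (11) gives $f_K=F_K\ge(1+K)^{-1/\gamma}$. ∎

Theorems 3.2(ii) and 4.4 show that the worst-case exponent is $(1-\xi)/(2\xi)$. On the same instances, waiting for both workers, keeping the cuts, or imposing (7) each gives $K(\epsilon)=O(\log^2(1/\epsilon))$.

## 5. Summary and Directions of Future Work.

We have shown that the centers of the BTR method can drift far enough to turn its geometric progress into a power law. For the synchronous method in $\ell_p$, the dimension-free exponent is the squared skewness divided by $4\xi$, and it vanishes only for $p=2$. For the asynchronous method with a Euclidean ball of constant radius, a power law occurs when cut deletion is combined with testing old points against new predictions. Condition (7) removes that effect.

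Several questions remain open. Two entries of Table 1 are only bracketed, and our asynchronous bounds do not cover a varying radius. The lower bounds use a new instance for each $K$. Its dimension is linear in $K$, except in Theorem 4.3 with $1<p<\infty$, where it is exponential. They therefore do not determine the largest drift in a fixed dimension, nor how much drift occurs in applications such as unit commitment.
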